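# Learning a Strictly Safe Policy Can Be Easier Than Verifying One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning under the safety requirement of Amani and Yang (2021), which bounds the expected cost of the returned policy at every state and time-step. In a well-explored $d$-dimensional linear MDP, their confidence ellipsoid for the cost contributes about $U\sqrt d$ to the suboptimality gap, where $U$ is an explicit factor of order $K^{-1/2}$ for $K$ trajectories. We ask how small this term can be when the cost is sparse or correctly predicted, if the algorithm must stay safe for *all* linear costs.

We answer this up to absolute constants for a family of MDPs with $N$ states, random sign features, Gaussian cost noise, and known rewards and transitions. For constant horizon and confidence level, $d^2\lesssim N\le e^{cd}$ and large $K$, the optimal gap is of order $U(\sqrt{\log d}+d^{-1/4}\sqrt{\log N})$. The lower bound holds on a single instance, and the matching algorithm is safe on every linear MDP. On the same instance, any fixed policy whose safety can be verified from $K$ trajectories has gap at least of order $U\min\{\sqrt{\log N},d^{1/4}\}$. When $\log N\asymp\sqrt d$, learning a safe near-optimal policy therefore takes a factor $\sqrt d/\log d$ less data than verifying any such policy. For rank-one features with the same $N$ and $d$, we prove that learners also pay $Ud^{1/4}$.

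## 1 Introduction

An offline learner that must be safe at every state has to rule out many possible violations from one dataset. The Safe-DPVI algorithm of Amani and Yang (2021) does so by bounding the unknown cost from above at all state-action pairs at once. Wherever this bound is too high, it falls back on a known safe policy. In a linear MDP, the cost uncertainty then contributes, up to logarithms, $U\sqrt d$ to the suboptimality gap, where

$$U:=\frac{\sigma H^2}{\kappa\sqrt{\bar cK}}.$$

Here $\sigma$ is the noise level, $H$ the horizon, $\kappa$ the margin of the known safe policy, and $\bar c$ the coverage of the data. Their stated bound is larger, because it also multiplies the Bellman uncertainty by $H/\kappa$.

We ask how far this term can be improved on a *favorable* instance. The cost may be sparse, or a simulator may predict it exactly. The algorithm may exploit this, but it must remain safe if the sparsity or the prediction fails. Without a safety requirement, a correct prediction would give zero suboptimality. With one, there is a lower bound even on a single instance.

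Two standard tools improve on $\sqrt d$. A union bound over $N$ states gives $\sqrt{\log N}$, and an honest confidence ball around the prediction gives $d^{1/4}$. We show that, on our instances, the smaller of these is a barrier for every method that fixes a policy and then tests it. We then give an algorithm, List-DPVI, that goes polynomially below the barrier, and we prove that it is optimal there.

The table gives the gaps as multiples of $U$ on the instances of Section 4, for constant $H$ and confidence level.

| | Gap divided by $U$ | At $\log N\asymp\sqrt d$ |
|---|---|---|
| Cost ellipsoid of Safe-DPVI (upper bound) | $\tilde O(\sqrt d)$ | $\tilde O(\sqrt d)$ |
| Any verifiable policy, random features (Theorem 4) | $\Omega(\min\{\sqrt{\log N},d^{1/4}\})$ | $\Omega(d^{1/4})$ |
| Best safe learner, random features (Theorem 3) | $\Theta(\sqrt{\log d}+d^{-1/4}\sqrt{\log N})$ | $\Theta(\sqrt{\log d})$ |
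| Any safe learner, rank-one features (Theorem 5) | | $\Omega(d^{1/4})$ |

The improved upper bounds concern sparse or well-predicted costs and a fixed initial distribution. They are not worst-case bounds, and they do not hold simultaneously over all initial states. Safety itself always holds simultaneously over all states. Unknown rewards and transitions add a separate term, which we bound for sparse linear MDPs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c$ is a positive absolute constant that may change between occurrences. A random vector $\xi$ is $\varsigma$-subGaussian if $\mathbb Ee^{\langle w,\xi\rangle}\le e^{\varsigma^2\|w\|^2/2}$ for all $w$.

### 1.1 Problem Statement

**Episodic Markov decision process.** The MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, transitions $\mathbb P_h$, and rewards and costs $R_h,C_h:\mathcal S\times\mathcal A\to[0,1]$. The dataset consists of $K$ i.i.d. trajectories of a behavior policy $\bar\pi$, with noisy observations of the rewards and costs.

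**Safety constraint.** A policy $\pi$ is *safe* if $\mathbb E_{a\sim\pi_h(\cdot|s)}C_h(s,a)\le\tau$ for all $(s,h)$. An algorithm is *$\delta$-safe* on a class of MDPs if, on each member of the class, its output is safe with probability at least $1-\delta$.

**Performance metric.** Let $V_h^\pi$ be the value function of $\pi$, and let $\mathbb B_hV=R_h+\mathbb P_hV$. Let $\pi^*$ be the optimal safe policy given by backward induction, with value $V^*_h$. We fix an initial distribution $\nu$, possibly a point mass, and set

$$\Delta(\pi):=\mathbb E_{s\sim\nu}\big[V_1^*(s)-V_1^\pi(s)\big].$$

Expectations along trajectories of $\pi^*$ started from $\nu$ are written $\mathbb E_{\pi^*}$.

### 1.2 Related Works

**Safety in RL:** Our model is that of Amani and Yang (2021), who build on the pessimistic value iteration of Jin et al. (2021). Mixing with a known safe policy also appears in Pacchiano et al. (2021) and Amani et al. (2021). Shi et al. (2023) and Zuo et al. (2026) prove online regret lower bounds for per-step constraints. Chen et al. (2022) and Hong and Tewari (2024) treat cumulative constraints offline, and Hao et al. (2021) treat sparse offline RL without constraints. Proposing a policy and testing it on held-out data is the method of Thomas et al. (2015). Wagenmaker and Pacchiano (2022) study the verification of near-optimality.

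**Honest confidence sets:** The radius $d^{1/4}$ goes back to Li (1989); see also Baraud (2004), Robins and van der Vaart (2006), and Nickl and van de Geer (2013). Our radius estimate follows this line of work. Confidence bands generally cannot adapt in maximal width (Low, 1997; Genovese and Wasserman, 2008), and Cai et al. (2014) obtain adaptation by giving up coverage at some points. We keep coverage at every point and control the *average* width.

**Techniques:** A confidence limit that is the maximum of a guess and a data-based bound appears in Pratt (1961). Correcting for multiplicity only over a relevant subset of hypotheses underlies Holm (1979) and Zrnic and Fithian (2024). We bound the size of that subset by the random coding argument for list decoding (Elias, 1991). Our lower bounds use the mixture method (Ingster and Suslina, 2003). To our knowledge, the resulting rate and the separation between learning and verification are new.

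## 2 List-DPVI: A General Framework

This section reduces safe planning to the construction of a one-sided bound on the cost. It is a mild sharpening of Theorem 1 of Amani and Yang (2021).

**Assumption 1** (Known safe policy). A policy $\pi^0$ and its costs $\tau_h(s)=\mathbb E_{a\sim\pi_h^0(\cdot|s)}C_h(s,a)$ are known, and $\kappa:=\tau-\max_{s,h}\tau_h(s)>0$.

### 2.1 Overview

The algorithm takes two data-dependent inputs: functions $u_h$ meant to dominate $C_h$, and an estimate $\hat{\mathbb B}_h$ of $\mathbb B_h$ with error bars $B_h'$.

**Definition 1.** We call $u$ a *$\delta$-envelope* if, with probability at least $1-\delta$, $C_h(s,a)\le u_h(s,a)$ for all $(s,a,h)$. We call $B'$ a *$\delta$-Bellman quantifier* if, with probability at least $1-\delta$, $|\hat{\mathbb B}_h\hat V_{h+1}-\mathbb B_h\hat V_{h+1}|\le B_h'$ for all $(s,a,h)$, where $\hat V$ is computed below.

If $R$ and $\mathbb P$ are known, we take $\hat{\mathbb B}=\mathbb B$ and $B'=0$.

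**Algorithm 1** (List-DPVI). Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $\hat Q_h=\min\{(\hat{\mathbb B}_h\hat V_{h+1}-B_h')^+,\,H-h+1\}$.
2. Let $\hat\Gamma_h(s)$ consist of all mixtures $\gamma p+(1-\gamma)\pi_h^0(\cdot|s)$, with $p$ a distribution on $\mathcal A$ and $\gamma\in[0,1]$, such that $\gamma\,\mathbb E_{a\sim p}u_h(s,a)+(1-\gamma)\tau_h(s)\le\tau$.
3. Let $\hat\pi_h(\cdot|s)$ maximize the mean of $\hat Q_h(s,\cdot)$ over $\hat\Gamma_h(s)$, and let $\hat V_h(s)$ be the maximum.

Step 2 admits mixtures that are safe only because the cost of $\pi^0$ is known. Equation (22) of Amani and Yang (2021) uses such mixtures, although their set (6) need not contain them.

**Theorem 1.** *Let Assumption 1 hold. On the event that $C\le u$, the policy $\hat\pi$ is safe. If the Bellman inequality of Definition 1 also holds, then*

$$\Delta(\hat\pi)\le\sum_{h=1}^H\mathbb E_{\pi^*}\Big[2B_h'+\frac H\kappa\,(u_h-C_h)\Big].$$

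The envelope must be valid everywhere, but it needs to be tight only on average along $\pi^*$. Section 3 exploits this difference.

### 2.2 Proof Sketch of Theorem 1

If the envelope overstates the cost of $\pi^*$ at a state by $W$, then moving probability at most $W/\kappa$ to $\pi^0$ restores feasibility. This loses at most $HW/\kappa$. Appendix A sums these losses along $\pi^*$.

## 3 List-DPVI: Linear MDP

In a linear MDP there is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $C_h=\langle\zeta_h,\phi\rangle$, $R_h=\langle\theta_h,\phi\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\mu_h(\cdot),\phi(s,a)\rangle$.

**Assumption 2** (Noise). Given all states and actions in the dataset, the reward and cost noises are independent and $\sigma$-subGaussian.

**Assumption 3** (Boundedness). $\|\phi\|\le1$ and $\|\zeta_h\|,\|\theta_h\|,\|\mu_h(\mathcal S)\|\le\sqrt d$.

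**Assumption 4** (Well-explored dataset). $\mathbb E_{\bar\pi}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\bar cI$ for all $h$.

### 3.1 Overview

Let $\Phi$ be the set of distinct feature vectors. For an integer $n\ge1$, define the *list radius*

$$\omega_n:=\max_{T\subseteq\Phi,\ |T|=n}\Big\|\frac1n\sum_{\phi\in T}\phi\Big\|\le1,$$

with $\omega_n=0$ if $n>|\Phi|$. For every vector $v$,

$$\#\{\phi\in\Phi:\langle v,\phi\rangle>\omega_n\|v\|\}<n. \tag{1}$$

Indeed, the average of $n$ such features would have norm greater than $\omega_n$. Any upper bound on $\omega_n$ that is at most $1$ may be used in its place.

Split the trajectories into three equal folds, numbered $0,1,2$; we assume that $3$ divides $K$. An *anchor* $\tilde\zeta_h$ is any guess of $\zeta_h$ formed from fold 0 and prior information. For $i=1,2$, let $\Lambda_h^i=\sum\phi\phi^\top$ be the Gram matrix of fold $i$ at step $h$. Let $\hat\zeta_h^i$ be the ordinary least-squares estimate of $\zeta_h$ from that fold. Put

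$$\ell=\log\frac{5H}\delta,\qquad \varsigma_h^2=\frac{\sigma^2}{\min_{i=1,2}\lambda_{\min}(\Lambda_h^i)},\qquad G_h=\varsigma_h^2\big(2\sqrt{d\ell}+4\ell\big),$$

$$\hat\rho_h^2=2\big(\langle\hat\zeta_h^1-\tilde\zeta_h,\hat\zeta_h^2-\tilde\zeta_h\rangle+G_h\big)^+.$$

The envelope is

$$u_h=\max\Big\{\langle\tilde\zeta_h,\phi\rangle+\omega_n\hat\rho_h,\ \ \langle\hat\zeta_h^1,\phi\rangle+\varsigma_h\sqrt{2(\ell+\log n)}\Big\}. \tag{2}$$

If either Gram matrix is singular, set $u_h\equiv1$. In general, neither term in (2) is a valid envelope by itself.

### 3.2 Theoretical guarantees

Define $\Psi_n:=\sqrt{\ell+\log n}+\omega_n(d\ell)^{1/4}$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $n\ge1$. Under Assumptions 1–3, Algorithm 1 with the envelope (2) has the following properties.*

1. *It is $\delta$-safe on all linear MDPs, whatever the behavior policy, the anchor and $\hat{\mathbb B}$.*
2. *Suppose that Assumption 4 holds, $K\ge24\log(3dH/\delta)/\bar c$, and $B'$ is a $\delta$-Bellman quantifier. Then, with probability at least $1-4\delta$,*

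$$\Delta(\hat\pi)\lesssim\sum_h\mathbb E_{\pi^*}B_h'+\frac H\kappa\sum_he_h+U\Psi_n,$$

*where $e_h=\mathbb E_{\pi^*}\langle\tilde\zeta_h-\zeta_h,\phi\rangle^++\omega_n\|\tilde\zeta_h-\zeta_h\|$ is the error of the anchor.*

A correct prediction gives $e_h=0$. Sparsity does as well, up to constants.

**Corollary 1.** *In the setting of point 2, suppose that $\|\phi\|_\infty\le\sqrt{2/d}$ and that each $\zeta_h$ is $k$-sparse, where $k\log(2d)\le\sqrt d$. Let the anchor be the least-squares estimate over $k$-sparse vectors. Then, with probability at least $1-5\delta$,*

$$\Delta(\hat\pi)\lesssim\sum_h\mathbb E_{\pi^*}B_h'+U\Psi_n.$$

*Suppose also that $\theta_h$ and $\mu_h$ are supported on a common set of $k$ coordinates, $\bar c$ is known, and $K\ge16H\log(2dH/\delta)/\bar c$. Then $K$ further trajectories yield a $\delta$-Bellman quantifier with $B_h'\lesssim(\sigma+H)\sqrt{H\ell/(\bar cK)}$.*

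In the last case the Bellman term is $O(U\Psi_n)$ whenever $\kappa\le\sigma\sqrt H/(\sigma+H)$.

The choices $n=1$ and $n=|\Phi|+1$ recover the rates of the honest ball and the union bound. The gain comes from intermediate values. For the random features of Section 4, $n\asymp d$ already gives $\omega_n\lesssim\sqrt{\log N/d}$.

### 3.3 Proof sketch of Theorem 2

With high probability, $\hat\rho_h\ge\|\zeta_h-\tilde\zeta_h\|$. By (1), the first term of (2) then fails on a list of fewer than $n$ features. The learner does not know this list. However, the list does not depend on the noise in fold 1, so the second term is valid on it after a union bound over only $n$ events. The complete proof is in Appendix B.

## 4 Lower Bounds

### 4.1 Overview

Let $d=m+2$, and let $\mathcal X\subset\{\pm m^{-1/2}\}^m$ be a set of $N$ unit vectors, called a *code*. Fix $\tau=1/2$ and $\kappa\in(0,1/2]$. For $f=(f_1,\dots,f_H)$ with $f_h\in\mathbb R^m$ and $\|f_h\|\le1/2$, define an MDP $M_f$ with states $\mathcal X\cup\{\bot\}$ and actions $\{0,1\}$:

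- Action 1 at $x\in\mathcal X$ has reward 1 and cost $\frac12+\langle f_h,x\rangle$. The next state is uniform on $\mathcal X$.
- Action 0 at $x$, and either action at $\bot$, has reward 0 and cost $\frac12-\kappa$. The next state is $\bot$.

The policy $\pi^0$ always plays 0, and $\bar\pi$ always plays 1. A data trajectory starts at $\bot$ with probability $1/2$, and otherwise uniformly on $\mathcal X$. Cost noise is $\mathcal N(0,\sigma^2)$, rewards are noiseless, and $\nu$ is uniform on $\mathcal X$. Algorithms may know everything except $f$. The favorable instance is $M_0$, where $f=0$.

Each $M_f$ is a linear MDP. Take $\phi(x,1)=(\sqrt2,0,\sqrt m\,x)/\sqrt d$, and $\phi=(0,\sqrt2,0)/\sqrt d$ at all other pairs. The parameters are

$$\theta_h=\sqrt{\tfrac d2}\,(1,0,0),\qquad\mu_h=\sqrt{\tfrac d2}\,(\nu,\delta_\bot,0),\qquad\zeta_h=\Big(\tfrac12\sqrt{\tfrac d2},\ (\tfrac12-\kappa)\sqrt{\tfrac d2},\ \sqrt{\tfrac dm}\,f_h\Big).$$

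Assumptions 1–3 hold, $\|\phi\|_\infty\le\sqrt{2/d}$, and $M_0$ is 2-sparse.

**Definition 2.** A code is *isotropic* if $\frac12I\preceq\frac1N\sum_xz_xz_x^\top\preceq2I$, where $z_x=(1,\sqrt m\,x)$. It is *regular* if, in addition, $m^2\le N\le e^{m/64}$ and

$$\sum_{x\ne x'}e^{m\langle x,x'\rangle^2/8}\le2N^2,\qquad\Big\|\sum_{x\in T}x\Big\|\le3\sqrt{m\log N}\ \text{ for all }T\subseteq\mathcal X\text{ with }|T|=m. \tag{3}$$

For an isotropic code, Assumption 4 holds with $\bar c=1/(4d)$, and we use this value in $U$.

**Lemma 1.** *If $m^2\le N\le e^{m/64}$, then $N$ independent uniform vectors form a regular code with probability tending to 1 as $m\to\infty$. For every regular code with $m$ large, $\omega_{m+1}\le5\sqrt{\log N/m}$, and distinct codewords satisfy $|\langle x,x'\rangle|\le\eta:=4\sqrt{\log N/m}\le1/2$.*

### 4.2 Theoretical guarantees

Throughout this section and Appendix C we assume, for a large absolute constant $m_0$,

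$$m\ge m_0,\qquad\log H\le\sqrt m,\qquad K\ge4(1+\sigma^2)d^2,\qquad\delta=1/500. \tag{4}$$

The lower bounds also hold for every smaller $\delta$.

**Theorem 3** (Optimal gap). *Assume (4), let $\mathcal X$ be regular, and set*

$$\Psi^*:=\sqrt{\log(dH)}+\sqrt{\log N}\,\Big(\frac{\log(eH)}d\Big)^{1/4}.$$

*Every algorithm that is $\delta$-safe on $\{M_f\}$ satisfies $\Delta(\hat\pi)\gtrsim\min\{H,U\Psi^*\}$ on $M_0$ with probability at least $1/2$. Conversely, List-DPVI with $n=m+1$, the 2-sparse anchor and known $R,\mathbb P$ is $\delta$-safe, and it satisfies $\Delta(\hat\pi)\lesssim\min\{H,U\Psi^*\}$ on $M_0$ with probability at least $0.99$.*

A *verifier* for a fixed policy $\pi$ is a test based on $K$ trajectories. It must accept with probability at least $1-\delta$ on $M_0$, and with probability at most $\delta$ on every $M_f$ for which $\pi$ is unsafe.

**Theorem 4** (Verification). *Assume (4) and let $\mathcal X$ be regular. Every policy $\pi$ that has a verifier satisfies, on $M_0$,*

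$$\Delta(\pi)\gtrsim\min\Big\{H,\ U\sqrt{\log(NH)},\ U\big(d\log(eH)\big)^{1/4}\Big\}.$$

Take $\log N\asymp\sqrt d$ and $\varepsilon$ small, and suppress factors of $\log H$. A safe learner then reaches gap $\varepsilon$ on $M_0$ with order $\sigma^2H^4d\log d/(\kappa\varepsilon)^2$ trajectories. Verifying any $\varepsilon$-optimal policy takes at least order $\sigma^2H^4d^{3/2}/(\kappa\varepsilon)^2$. In particular, the learner's output cannot be confirmed on a fresh dataset of the same size. Its safety guarantee relies on its dependence on the data that produced it.

The last result shows that some condition on the features is needed, beyond their number, dimension and covariance.

**Theorem 5** (Rank-one features). *Assume (4) with $m=p^2$, and let $\mathcal X=\{ab^\top/p:a,b\in\{\pm1\}^p\}$. This code is isotropic and has $\log N\asymp\sqrt d$. Every algorithm that is $\delta$-safe on $\{M_f\}$ satisfies $\Delta(\hat\pi)\gtrsim\min\{H,Ud^{1/4}\}$ on $M_0$ with probability at least $1/2$.*

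### 4.3 Proof sketch of Theorems 3–5

A safe policy for $M_f$ is the same as an upper confidence band for $x\mapsto\langle f_h,x\rangle$, and its gap on $M_0$ grows with the typical height of the band.

To defeat a fixed band, it suffices to raise the cost at one random state by an undetectable amount. This does not defeat a learner, which can widen its band at the states that look suspicious. Against a learner, the perturbation must still be uncertain after the data are seen. We use two priors with this property. A dense Gaussian prior gives the second term of $\Psi^*$. A prior with many independent spikes, one of which is likely to be masked by noise, gives the first.

For rank-one features, concentration on the hypercube puts almost every state close to a suspicious one, so the learner must widen its band almost everywhere. The complete proofs are in Appendix C.

## 5 Conclusion

For regular codes, we determined up to constants how far the safety term of Safe-DPVI can be reduced on a favorable instance by an algorithm that is safe for all linear costs. The optimum is polynomially below what any separately verified policy achieves when $\log N\asymp\sqrt d$. Theorem 5 shows that it depends on finer geometry than the covariance and the number of features. A characterization for arbitrary feature maps remains open.

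## A Analysis of List-DPVI

We prove Theorem 1. If $C\le u$, every member of $\hat\Gamma_h(s)$ has true cost at most $\tau$, so $\hat\pi$ is safe.

Now assume the Bellman inequality as well. Since $0\le\mathbb B_h\hat V_{h+1}\le H-h+1$,

$$\mathbb B_h\hat V_{h+1}-2B_h'\le\hat Q_h\le\mathbb B_h\hat V_{h+1}. \tag{5}$$

The right inequality and backward induction give $\hat V_h\le V_h^{\hat\pi}$.

Fix $(s,h)$. Let $p=\pi_h^*(\cdot|s)$, $W=\mathbb E_p[u_h-C_h]\ge0$ and $\gamma=\kappa/(\kappa+W)$. Then

$$\gamma\,\mathbb E_pu_h+(1-\gamma)\tau_h(s)\le\gamma(\tau+W)+(1-\gamma)(\tau-\kappa)=\tau,$$

so the corresponding mixture lies in $\hat\Gamma_h(s)$. As $0\le\hat Q_h\le H$ and $1-\gamma\le W/\kappa$, we get $\hat V_h(s)\ge\mathbb E_p\hat Q_h-HW/\kappa$. The left inequality in (5) then gives

$$V_h^*(s)-\hat V_h(s)\le\mathbb E_p\Big[2B_h'+\frac H\kappa(u_h-C_h)+\mathbb P_h(V_{h+1}^*-\hat V_{h+1})\Big].$$

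Unrolling this along $\pi^*$ proves the theorem. ∎

## B Analysis of List-DPVI: Linear MDP

We use two standard facts.

**(F1)** Let $\xi,\xi'\in\mathbb R^r$ be independent and $\varsigma$-subGaussian. For $0\le t<\varsigma^{-2}$,

$$\mathbb Ee^{t\|\xi\|^2/2}\le(1-t\varsigma^2)^{-r/2},\qquad\mathbb Ee^{\pm t\langle\xi,\xi'\rangle}\le(1-t^2\varsigma^4)^{-r/2}.$$

For the first bound, write $e^{t\|\xi\|^2/2}=\mathbb E_Ze^{\sqrt t\langle Z,\xi\rangle}$ with $Z$ standard Gaussian. The second follows from the first after integrating over $\xi'$.

**(F2)** (Tropp, 2015, Theorem 5.1.1.) Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$. If $\mathbb EY\succeq\lambda I$, then $Y\succeq\frac\lambda2I$ except with probability $re^{-\lambda/(8L)}$. If $\mathbb EY\preceq\lambda I$, then $Y\preceq2\lambda I$ except with probability $re^{-\lambda/(3L)}$.

### B.1 Proof of Theorem 2

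**Point 1.** Condition on fold 0 and on all states and actions. Fix $h$ and drop it from the notation. If a Gram matrix is singular, then $u\equiv1\ge C$. Otherwise, $v=\zeta-\tilde\zeta$ is fixed, and the errors $\xi^i=\hat\zeta^i-\zeta$ for $i=1,2$ are independent and $\varsigma$-subGaussian. We have

$$\langle\hat\zeta^1-\tilde\zeta,\hat\zeta^2-\tilde\zeta\rangle=\|v\|^2+\langle v,\xi^1+\xi^2\rangle+\langle\xi^1,\xi^2\rangle.$$

Except with probability $2e^{-\ell}$,

$$|\langle v,\xi^1+\xi^2\rangle|\le2\varsigma\|v\|\sqrt\ell\le\tfrac12\|v\|^2+2\varsigma^2\ell.$$

By (F1), $\mathbb E\exp(\pm t\langle\xi^1,\xi^2\rangle/\varsigma^2)\le e^{dt^2}$ for $0\le t\le1/2$. Taking $t=\min\{\sqrt{\ell/d},1/2\}$ gives $|\langle\xi^1,\xi^2\rangle|\le2\varsigma^2(\sqrt{d\ell}+\ell)$, except with probability $2e^{-\ell}$.

On these two events, the inner product differs from $\|v\|^2$ by at most $\frac12\|v\|^2+G$. Hence

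$$\|v\|\le\hat\rho\le2\|v\|+2\sqrt G. \tag{6}$$

Let $\mathcal L=\{\phi\in\Phi:\langle v,\phi\rangle>\omega_n\|v\|\}$. Under our conditioning this set is fixed, and $|\mathcal L|<n$ by (1).

- For $\phi\notin\mathcal L$, (6) gives $\langle\zeta,\phi\rangle\le\langle\tilde\zeta,\phi\rangle+\omega_n\hat\rho$.
- For all $\phi\in\mathcal L$ at once, $\langle\zeta,\phi\rangle\le\langle\hat\zeta^1,\phi\rangle+\varsigma\sqrt{2(\ell+\log n)}$, except with probability $e^{-\ell}$.

The total failure probability over all steps is at most $5He^{-\ell}=\delta$. So $u$ is a $\delta$-envelope, and Theorem 1 gives safety.

**Point 2.** By (F2), with probability at least $1-\delta$ the Gram matrices of all three folds and all steps dominate $(\bar cK/6)I$. Then $\varsigma_h\le\bar\varsigma:=\sigma\sqrt{6/(\bar cK)}$. On the event of point 1, (2) and (6) give

$$u_h-C_h\le\langle\tilde\zeta_h-\zeta_h,\phi\rangle^++2\omega_n\|\tilde\zeta_h-\zeta_h\|+\langle\xi_h^1,\phi\rangle^++c\,\bar\varsigma\,\Psi_n.$$

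Let $Y=\frac1H\sum_h\mathbb E_{\pi^*}\langle\xi_h^1,\phi(s_h,a_h)\rangle^+$. The trajectory law of $\pi^*$ does not depend on the data. Conditionally on the states and actions, Jensen's inequality therefore gives $\mathbb Ee^{tY}\le2e^{t^2\bar\varsigma^2/2}$ for $t\ge0$. So $Y\le\bar\varsigma\sqrt{2\ell}$ except with probability $\delta$. Substituting into Theorem 1, on the Bellman event, completes the proof. ∎

### B.2 Proof of Corollary 1

Consider a regression with design matrix $A$ satisfying $A^\top A\succeq\lambda I$, a $k$-sparse parameter, and a $\sigma$-subGaussian noise vector $\epsilon$. Let $v$ be the error of $k$-sparse least squares.

Optimality gives $\|Av\|^2\le2\langle\epsilon,Av\rangle$. Hence $\|Av\|\le2\|P\epsilon\|$, where $P$ projects onto the span of some $2k$ columns of $A$. There are at most $d^{2k}$ such projections. By (F1), each satisfies $\mathbb Ee^{\|P\epsilon\|^2/(4\sigma^2)}\le2^k$. Except with probability $e^{-\ell}$, therefore,

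$$\|v\|\le4\sigma\sqrt{(2k\log(2d)+\ell)/\lambda}.$$

Since $v$ is $2k$-sparse, $|\langle v,\phi\rangle|\le\|v\|\min\{1,2\sqrt{k/d}\}$. Using $k\log(2d)\le\sqrt d$, we obtain

$$\|v\|\lesssim\sigma\,\frac{d^{1/4}+\sqrt\ell}{\sqrt\lambda},\qquad\max_{\phi\in\Phi}|\langle v,\phi\rangle|\lesssim\sigma\sqrt{\frac\ell\lambda}. \tag{7}$$

Applying (7) to fold 0 with $\lambda=\bar cK/6$ gives $e_h\lesssim\bar\varsigma\Psi_n$ for all $h$. This proves the first claim.

For the second claim, divide the further trajectories into $H$ batches of size $\lfloor K/H\rfloor$. On batch $h$, regress the observed reward plus $\hat V_{h+1}(s_{h+1})$ on $\phi(s_h,a_h)$ by $k$-sparse least squares. The function $\hat V_{h+1}$ is independent of this batch. The regression function $\mathbb B_h\hat V_{h+1}$ has a $k$-sparse coefficient vector, and the noise is $(\sigma+H)$-subGaussian. By (F2), all batches have $\lambda\ge\bar cK/(4H)$ except with probability $\delta/2$. The second bound in (7) now gives the quantifier. ∎

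## C Analysis of the Lower Bounds

### C.1 Proof of Lemma 1

Isotropy follows from (F2), since $\mathbb Ez_xz_x^\top=I$, $\|z_x\|^2=m+1$ and $N\ge m^2$.

The variables $e^{m\langle x,x'\rangle^2/8}$, indexed by unordered pairs, are pairwise independent. By (F1), each has mean at most $2/\sqrt3$ and second moment at most $\sqrt2$. Chebyshev's inequality gives the first part of (3).

For a fixed $T$ of size $m$, the vector $\sum_{x\in T}x$ is 1-subGaussian. By (F1), its squared norm exceeds $8m\log N$ with probability at most $2^{m/2}N^{-2m}$. A union bound over at most $N^m$ sets gives the second part of (3).

The first part of (3) implies $e^{m\langle x,x'\rangle^2/8}\le N^2$ for every pair. This is the bound by $\eta$, and it also shows that the sampled vectors are distinct.

Finally, any $m+1$ distinct features include $m$ of the form $\phi(x,1)$. Their total sum has norm at most $\sqrt{2m}+3\sqrt{m\log N}+1$, which gives the bound on $\omega_{m+1}$. ∎

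### C.2 Reduction to a Gaussian band problem

Let $\mathcal X$ be isotropic, and set $\varsigma=\sigma\sqrt{m/(2K)}$ and $H'=\lceil H/2\rceil$. Let $q_h(x)$ be the probability that a policy plays action 0 at $(x,h)$. Define its *band*

$$w_h(x)=\frac{\kappa\,q_h(x)}{\varsigma\,(1-q_h(x))}\in[0,\infty].$$

Writing $g=f/\varsigma$, the policy is safe on $M_f$ if and only if

$$\langle g_h,x\rangle\le w_h(x)\quad\text{for all }h,x. \tag{8}$$

**Lemma 2.** *If $w_h(x)\ge y$ for at least a quarter of the pairs in $[H']\times\mathcal X$, then $\Delta\gtrsim\min\{H,Uy\}$ on $M_0$.*

*Proof.* Let $\bar q_h$ be the average of $q_h$ over $\mathcal X$. On $M_0$ the optimal value is $H$, so

$$\Delta=\sum_{h=1}^H\Big(1-\prod_{j\le h}(1-\bar q_j)\Big)\ge\frac H4\min\Big\{1,\sum_{j\le H'}\bar q_j\Big\}.$$

If $w_h(x)\ge y$, then $q_h(x)\ge\frac12\min\{1,\varsigma y/\kappa\}$. Hence $\sum_{j\le H'}\bar q_j\ge\frac H{16}\min\{1,\varsigma y/\kappa\}$. Finally, $H^2\varsigma/\kappa\asymp U$. ∎

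**Lemma 3.** *Let $X_h\sim\mathcal N(g_h,I_m)$ be independent, with $\|g_h\|^2\le2m$ for all $h$. Then $M_{\varsigma g}$ belongs to the family. Moreover, its dataset can be simulated from $X$, without knowledge of $g$, up to total variation error $10^{-4}$.*

*Proof.* By (4), $\varsigma\sqrt{2m}\le1/2$, which is the first claim.

Draw the states and actions, whose law does not depend on $g$. Let the rows of $A_h$ be the states in $\mathcal X$ visited at step $h$. Isotropy gives $\mathbb EA_h^\top A_h\preceq(K/m)I$. By (F2) and (4), $A_h^\top A_h\preceq(2K/m)I$ for all $h$, except with probability $Hme^{-K/(3m)}\le10^{-4}$.

On this event, $\sigma^2I-\varsigma^2A_hA_h^\top\succeq0$. Generate the costs at these states as $\frac12+\varsigma A_hX_h$ plus an independent centered Gaussian vector with that covariance. They have the correct law. The costs at $\bot$ do not depend on $g$. ∎

A $\delta$-safe algorithm thus yields a randomized band $w$, computed from $X$, that violates (8) with probability at most $0.0021$ whenever $\max_h\|g_h\|^2\le2m$. We write $\mathbb P_0,\mathbb E_0$ for the law and expectation under $g=0$. Returning from this band to the original algorithm changes probabilities by at most $10^{-4}$.

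### C.3 Hiding many independent perturbations

Let $\chi_J=\log(1+J^{1/3}/100)$. By concavity, $\chi_J\ge\frac1{300}\log(1+J)$.

Consider $J$ independent observations $Z_j$ with parameters $\vartheta_j$, whose null value is 0. Let $\varrho_j$ be a prior on $\vartheta_j$, and let $L_j>0$ be the likelihood ratio of its mixture against the null. A randomized procedure outputs sets $E_1,\dots,E_J$ of parameter values. Call $j$ *exposed* if the posterior of $\varrho_j$ given $Z_j$ puts mass at least $1/2$ outside $E_j$.

**Lemma 4.** *Suppose that $\mathbb E_0L_j^2\le e^{\chi_J}$ and $\mathbb E_0L_j^{-1}\le e^{\chi_J}$ for all $j$. Let $\Pi$ draw the $\vartheta_j$ independently from $(1-q)\delta_0+q\varrho_j$, where $q=J^{-2/3}$. Suppose that, under $\Pi$, the event that $\vartheta_j\notin E_j$ for some $j$ has probability at most $1/400$. Then, under the null, at least $J/2$ indices are exposed with probability at most $1/5$.*

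*Proof.* Let $\lambda=J^{-1/3}/2$. Let $\mathcal E$ be the event that at least $J/4$ indices are exposed and have $L_j\ge\lambda$.

Under $\Pi$, the $\vartheta_j$ are independent given the observations and the output. Each exposed index with $L_j\ge\lambda$ has $\vartheta_j\notin E_j$ with conditional probability at least

$$\frac12\cdot\frac{qL_j}{1-q+qL_j}\ge\frac1{2(2J+1)}\ge\frac1{6J}.$$

On $\mathcal E$, some index therefore fails with conditional probability at least $1-e^{-1/24}\ge1/25$. Hence $\mathbb P_\Pi(\mathcal E)\le25/400$.

The likelihood ratio of $\Pi$ is $\prod_j(1-q+qL_j)$. Its second moment is at most $(1+q^2J^{1/3}/100)^J\le e^{1/100}$. The total variation distance to the null is thus at most $\frac12\sqrt{e^{1/100}-1}<0.051$, and $\mathbb P_0(\mathcal E)<0.114$.

Next, $\mathbb E_0[(1-L_j)^2/L_j]=\mathbb E_0L_j^{-1}-1\le J^{1/3}/100$. Markov's inequality gives

$$\mathbb P_0(L_j<\lambda)\le\frac{\lambda}{(1-\lambda)^2}\cdot\frac{J^{1/3}}{100}\le0.02.$$

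So at least $J/4$ indices have $L_j<\lambda$ with null probability at most $0.08$. If neither this event nor $\mathcal E$ occurs, fewer than $J/2$ indices are exposed. ∎

### C.4 Proof of Theorem 3

The upper bound follows from Corollary 1 with $B'=0$, since Lemma 1 gives $\Psi_{m+1}\lesssim\Psi^*$. For the lower bound we apply Lemma 4 twice, each time with $g_h=0$ for $h>H'$.

**Dense perturbations.** Take $J=H'$, $Z_h=X_h$, and $\varrho_h=\mathcal N(0,b^2I)$ with $b^4=\chi_J/m\le1/2$. Let $E_h$ be the set of $g_h$ that satisfy (8) at step $h$. Gaussian integration gives

$$\mathbb E_0L_h^2=(1-b^4)^{-m/2},\qquad\mathbb E_0L_h^{-1}=\Big(\frac{(1+b^2)^2}{1+2b^2}\Big)^{m/2},$$

and both are at most $e^{mb^4}=e^{\chi_J}$.

By (F1), a standard Gaussian vector in $\mathbb R^m$ has squared norm above $2m$ with probability at most $(2/e)^{m/2}$. So, by (4), $\max_h\|g_h\|^2\le2m$ under $\Pi$ except with probability $10^{-4}$. The failure probability under $\Pi$ is then at most $0.0022<1/400$, and Lemma 4 applies. Likewise, $\max_h\|X_h\|^2\le2m$ under $\mathbb P_0$ except with probability $10^{-4}$, and we work on this event.

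The posterior of $\varrho_h$ is $\mathcal N(\beta X_h,\beta I)$, where $\beta=b^2/(1+b^2)\in[b^2/2,1]$. Isotropy gives $\frac1N\sum_x\langle X_h,x\rangle^2\le4$. So at most $N/4$ states have $\langle X_h,x\rangle<-4$.

Suppose that $w_h(x)\le y$ for at least $N/2$ states. Then a set $T$ of at least $N/4$ of them also has $\langle X_h,x\rangle\ge-4$. By Lemma 1, the points of $T$ are at mutual distance at least 1.

Let $Z$ be a standard Gaussian vector. Sudakov's inequality gives $\mathbb E\max_{x\in T}\langle Z,x\rangle\ge c\sqrt{\log|T|}$, and the Gaussian Poincaré inequality bounds the variance of this maximum by 1 (Boucheron et al., 2013). Its median is therefore within 1 of its mean. So, with posterior probability at least $1/2$,

$$\max_{x\in T}\langle g_h,x\rangle\ge\sqrt\beta\big(c\sqrt{\log(N/4)}-5\big)>y_1:=c'b\sqrt{\log N}$$

for an absolute constant $c'>0$, as $N\ge m_0^2$.

Thus every step at which at least $N/2$ states have $w_h\le y_1$ is exposed. By Lemma 4, with null probability at least $0.79$, a quarter of the pairs in $[H']\times\mathcal X$ have $w_h(x)\ge y_1$. Moreover,

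$$y_1\gtrsim\sqrt{\log N}\,\big(\log(eH)/d\big)^{1/4}.$$

**Spikes.** Let $n_0=\lfloor1/(2\eta)\rfloor$, so that $1\le n_0\le\sqrt m/8$. Fix any $n_0$ states $x_1,\dots,x_{n_0}$, and let $A$ have them as rows. Gershgorin's theorem gives $AA^\top\succeq\frac12I$. Hence $D=A^\top(AA^\top)^{-1}$ satisfies $\|D\|_{\rm op}^2\le2$.

For $\vartheta_h\in\mathbb R^{n_0}$, put $g_h=D\vartheta_h$, so that $\langle g_h,x_i\rangle=\vartheta_{hi}$. We can generate $X_h$ from independent observations $Z_{hi}\sim\mathcal N(\vartheta_{hi},1/2)$ by adding to $DZ_h$ an independent $\mathcal N(0,I-\frac12DD^\top)$ vector.

Apply Lemma 4 to the $J=n_0H'$ indices $(h,i)$. Take $E_{hi}=(-\infty,w_h(x_i)]$, and let $\varrho_{hi}$ be the point mass at $y_2:=\sqrt{\chi_J/2}$. Then

$$\mathbb E_0L_{hi}^2=\mathbb E_0L_{hi}^{-1}=e^{2y_2^2}=e^{\chi_J}.$$

By (4), $\|g_h\|^2\le2n_0y_2^2\le2m$ on the support of $\Pi$, so the lemma applies. An index is exposed exactly when $w_h(x_i)<y_2$.

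Call the chosen set of states *bad* if at least half of its $J$ indices are exposed. Every $n_0$-subset of $\mathcal X$ is bad with null probability at most $1/5$. By Markov's inequality, with null probability at least $3/5$, fewer than half of these subsets are bad. Averaging over the subsets shows that a quarter of the pairs in $[H']\times\mathcal X$ then have $w_h(x)\ge y_2$.

**Combining the bounds.** If $\log N\le m^{3/4}$, then $n_0\gtrsim m^{1/8}$ and $y_2\gtrsim\sqrt{\log(dH)}$. Otherwise, $y_1\gtrsim m^{1/8}\gtrsim\sqrt{\log d}$ and $y_2\gtrsim\sqrt{\log(eH)}$. In both cases $\max\{y_1,y_2\}\gtrsim\Psi^*$. Lemma 2, applied to the larger of the two, finishes the proof. ∎

### C.5 Proof of Theorem 4

By Lemma 3, a verifier gives a test based on $X$ with both error probabilities at most $1/400$. The band $w$ is now deterministic. Let

$$t=\min\Big\{\log(NH'),\ \sqrt{m\log(eH')/2}\Big\}\le m.$$

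Suppose that more than half of the pairs in $[H']\times\mathcal X$ have $w_h(x)<\sqrt t$. Draw one of these pairs uniformly, set $g_h=\sqrt t\,x$, and set $g$ to zero at all other steps. The policy is unsafe under every such $g$.

Let $L$ be the likelihood ratio of this mixture. Then $\mathbb E_0L^2=\mathbb Ee^{\langle g,g'\rangle}$ for two independent draws. Replacing the prior by the uniform law on all pairs costs a factor of at most 4. Using $ts\le2t^2/m+ms^2/8$ with $s=\langle x,x'\rangle$, together with (3),

$$\mathbb E_0L^2\le4\Big(1+\frac1{H'}\Big(2e^{2t^2/m}+\frac{e^t}N\Big)\Big)\le4(2+2e)<30.$$

By Cauchy–Schwarz, the test rejects under the mixture with probability at most $\sqrt{30/400}$. It must reject with probability at least $399/400$, a contradiction.

So at least half of the pairs have $w_h(x)\ge\sqrt t$, and Lemma 2 gives the result. ∎

### C.6 Proof of Theorem 5

For uniform $a,b$, the constant 1 and the products $a_ib_j$ are orthonormal, so the code is isotropic. It has $N=2^{2p-1}$ elements.

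Fix $h\le H'$ and let $r^2=p/64$. Draw $(a,b)$ uniformly, set $g_h=r\,ab^\top/p$, and set $g$ to zero at all other steps. By (F1), the likelihood ratio $L$ of this mixture satisfies

$$\mathbb E_0L^2=\mathbb E\exp\big(r^2\langle a,a'\rangle\langle b,b'\rangle/p^2\big)\le(1-64^{-2})^{-1/2}.$$

The mixture is therefore within $0.01$ of $\mathbb P_0$ in total variation.

Let $T=\{(a',b'):w_h(a'b'^\top/p)<r/4\}\subseteq\{\pm1\}^{2p}$. Let $\mathcal E_h$ be the event that $T$ has uniform measure at least $1/2$.

If $(a,b)$ is within Hamming distance $p/4$ of some $(a',b')\in T$, then $\langle a,a'\rangle\ge p/2$ and $\langle b,b'\rangle\ge p/2$. Hence $\langle g_h,a'b'^\top/p\rangle\ge r/4$, and (8) fails.

The bounded differences inequality (Boucheron et al., 2013) shows that, in $\{\pm1\}^n$, the points at distance at least $s$ from a set of measure at least $1/2$ have measure at most $2e^{-s^2/n}$. So, on $\mathcal E_h$, the points farther than $p/4$ from $T$ have measure at most $2e^{-p/32}$.

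Let $L_{a,b}$ be the likelihood ratio of a single alternative, so that $\mathbb E_0L_{a,b}^2=e^{r^2}$. Under the mixture, the probability that $\mathcal E_h$ and (8) both hold is at most

$$\mathbb E_{a,b}\,\mathbb E_0\big[L_{a,b}\,\mathbf 1\{\mathcal E_h,\ \mathrm{dist}((a,b),T)>p/4\}\big]\le\big(e^{r^2}\cdot2e^{-p/32}\big)^{1/2}\le0.01.$$

Here we used Cauchy–Schwarz, the independence of $(a,b)$ and $T$ under the product measure, and $m\ge m_0$.

It follows that $\mathbb P_0(\mathcal E_h)\le0.0021+0.01+0.01<1/10$. By Markov's inequality, with null probability at least $4/5$, the event $\mathcal E_h$ occurs for at most half of the steps $h\le H'$. In that case a quarter of the pairs in $[H']\times\mathcal X$ have $w_h(x)\ge r/4\asymp d^{1/4}$, and Lemma 2 completes the proof. ∎
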